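# Approximate Equilibria of Price-Anticipating Resource Allocation with Finite Parallelism and Other Non-Concave Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed budget resource allocation game without assuming concave utilities. The motivating case is the finite parallelism model of Feldman, Lai and Zhang, in which a user can exploit only a limited number of machines and a pure Nash equilibrium may not exist. We prove that this model always has a pure bid profile at which no user can gain more than a factor of 1.84. For fractionally subadditive (XOS) utilities the factor is 3.93. With $m$ users of equal budget, a decentralized protocol reaches such a profile after $O(m)$ bid changes, provided users can find near-best responses. We show how to find them efficiently under finite parallelism.

More generally, we measure the complementarity of a monotone utility by an exponent $d$. The best factor that can be guaranteed is $\Theta(d/\log d)$ as $d$ grows, whatever the size of the market. Over all monotone utilities without increasing returns on $n$ machines, it is $\Theta(\log n/\log\log n)$.

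## 1. Introduction

A shared cluster can be run as a simple market. Every user divides a fixed budget among the machines, and every machine is shared in proportion to the bids it receives. Feldman, Lai and Zhang [9] analyzed this mechanism for linear utilities. They proved that strongly competitive games have pure Nash equilibria, and they bounded the efficiency and fairness of these equilibria.

Real applications cannot spread over arbitrarily many machines. For this reason [9] also introduced the *finite parallelism* model, in which only a user's $k$ best shares count. That model was explored by simulation, and the bids sometimes failed to settle. The paper also asked about users with finite work and users who care about completion time.

The obstacle is that choosing a set of machines, or an execution plan, makes utility non-concave. The fixed-point arguments behind the known existence theorems then fail, and so does existence. We ask how close to stable the market can always be made, with the guarantee holding for *every* user.

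Our contributions are as follows.

- **We determine, up to constant factors, how much stability survives without concavity.** For arbitrary budgets there is a pure profile at which each user is within a factor 1.84 of her best response under finite parallelism, and within 3.93 under XOS utilities. For monotone utilities of complementarity at most $d\ge2$, defined in Section 2, the optimal guarantee is $\Theta(d/\log d)$. For all monotone utilities without increasing returns it is $\Theta(\log n/\log\log n)$.

- **We give a decentralized protocol that converges in linearly many moves when budgets are equal.** It applies to finite parallelism and XOS utilities, and needs a routine for near-best responses. The number of moves does not depend on the machines or the utilities. Under finite parallelism we supply an efficient routine. We also show that exact best response is NP-hard and that the local search of [9] can miss the optimum, which settles two questions left open there.

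- **We show that the efficiency and fairness guarantees carry over.** If scaling a bundle down reduces its value at most proportionally, then an approximate equilibrium is an approximate competitive equilibrium and has near-optimal Nash welfare. For symmetric users it meets the bounds of [9], up to a constant times the approximation factor.

Section 2 defines the model and states the main theorem. Section 3 gives lower bounds and performance guarantees, and Section 4 gives the algorithms. Section 5 discusses related work and Section 6 concludes. Two proofs are in the appendix.

## 2. The model

**Price-Anticipating Resource Allocation.** There are $m$ users and $n$ machines. User $i$ has budget $X_i>0$, and $X=\sum_iX_i$. Her bid is a vector $x_i\ge0$ with $\sum_jx_{ij}=X_i$. The price of machine $j$ is $Y_j=\sum_i x_{ij}$. She receives the share $r_{ij}=x_{ij}/Y_j$, which is $0$ if $x_{ij}=0$.

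An *allocation* is a list of bundles $o_i\in[0,1]^n$ with $\sum_i o_{ij}\le1$ for all $j$. We write $t\circ r$ for the coordinatewise product and $\mathbf 1$ for the all-ones vector. Logarithms are natural.

**Utility Functions.** Throughout, $U_i:[0,1]^n\to\mathbb R_{\ge0}$ is nondecreasing and $U_i(\mathbf 1)>0$.

A utility is *max-linear* if it is the maximum of finitely many functions $w\cdot r$ with $w\ge0$. In the *finite parallelism model*, $U_i$ is the sum of the $k_i$ largest terms $w_{ij}r_{ij}$, and user $i$ bids on at most $k_i$ machines. This utility is max-linear, with vectors that have at most $k_i$ nonzero entries.

For a probability vector $\beta$ and $t\in[0,1]^n$, define
$$M_0(t;\beta)=\prod_jt_j^{\beta_j},\qquad M_d(t;\beta)=\Big(\sum_j\beta_jt_j^{-d}\Big)^{-1/d}\quad(d>0).$$
Coordinates with $\beta_j=0$ are ignored, and the mean is $0$ if $t_j=0<\beta_j$ for some $j$. We say that $U$ has *complementarity at most $d$* if every bundle $r$ has a *supporting vector* $\beta$ such that
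$$U(t\circ r)\ge U(r)\,M_d(t;\beta)\qquad\text{for all }t\in[0,1]^n.\tag{1}$$
Thus $d$ limits the damage caused by losing part of a few machines. The classes grow with $d$. Each is closed under finite maxima, which model a choice of plan, and under caps $\min(U,W)$, which model finite work. Here are three examples.

- An *XOS* utility is a maximum of functions $\sum_jf_j(r_j)$, with each $f_j$ nonnegative, nondecreasing and concave. It has complementarity $0$. Take the maximizing sum at $r$, put $\beta_j=f_j(r_j)/U(r)$, and apply the AM–GM inequality.
- The CES utility $(\sum_ja_jr_j^{-d})^{-1/d}$ has complementarity at most $d$, with $\beta_j\propto a_jr_j^{-d}$.
- A plan that performs work $a_j$ on machine $j$, one stage after another, takes time $\sum_ja_j/r_j$. The reciprocal of the best plan's completion time therefore has complementarity at most $1$.

Finally, $U$ has *no increasing returns* if $U(r/L)\ge U(r)/L$ for every positive integer $L$. This includes all the classes above, all concave utilities and all subadditive utilities.

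**Best Response.** If the other users bid $y_j$ in total on machine $j$, let $V_i(y)$ be the supremum of the utilities that user $i$ can obtain. Under finite parallelism, $V_i$ is the same with or without the restriction to $k_i$ machines.

**Nash Equilibrium.** A pure bid profile is an *$\alpha$-equilibrium* if $V_i(Y-x_i)\le\alpha\,U_i(r_i)$ for every $i$. A $1$-equilibrium is a Nash equilibrium.

**Theorem 1.** *For arbitrary budgets, an $\alpha$-equilibrium exists in each of the following cases.*

*(a) All utilities are max-linear and $\alpha>\exp(e^{-1/2})\approx1.834$. Under finite parallelism, user $i$ bids on at most $k_i$ machines in this equilibrium.*

*(b) All utilities have complementarity $0$ and $\alpha>e^{1+1/e}\approx3.927$.*

*(c) All utilities have complementarity at most $d\ge2$, and $\alpha=C\,d/\log d$.*

*(d) All utilities have no increasing returns, $n\ge3$, and $\alpha=C\log n/\log\log n$.*

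*Here $C$ is an absolute constant. The orders of growth in (c) and (d) are optimal, even for equal budgets.*

*Proof.* Parts (a) and (b) follow from Theorem 5. Parts (c) and (d) are proved in Appendix B. Optimality follows from Theorem 3. ∎

**Efficiency and Fairness.** We use the measures of [9]. *Efficiency* is $\sum_iU_i(r_i)$ divided by its supremum over allocations. *Utility uniformity* is $\min_iU_i(r_i)/\max_iU_i(r_i)$. *Envy-freeness* is $\min_{i,l}U_i(r_i)/U_i(r_l)$. We also use the *Nash welfare* $\prod_iU_i(r_i)^{X_i/X}$.

## 3. Nash Equilibrium

### 3.1 Two-player Games

Approximation is already necessary in the smallest case. Take two users with budget $1$, two machines, all weights equal to $1$, and $k_1=1$, $k_2=2$. By symmetry, let user 1 bid on machine 1, and let user 2 bid $(z,1-z)$.

User 1 has utility $1/(1+z)$ and would get $1/(2-z)$ by switching. If $z\ge4/7$, she gains a factor of at least $11/10$. If $z\le4/7$, user 2 has utility $1+z/(1+z)\le15/11$. She can approach $3/2$ by leaving a tiny bid on machine 2, which is again a factor of at least $11/10$. We have shown:

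**Theorem 2.** *There is a finite parallelism game with two users, two machines and equal budgets that has no $\alpha$-equilibrium for any $\alpha<11/10$.*

### 3.2 Multi-player Games

With complementary machines and more users, the loss is unbounded. Let $m\ge2$ users have budget $1$, and let $d\ge m\log m$. The machines are the points $j$ of the grid $\{1,\dots,m\}^m$. User $i$ chooses among the $m$ slabs $\{j:j_i=a\}$:
$$U_i(r)=\max_a\Big(m^{1-m}\sum_{j:\,j_i=a}r_j^{-d}\Big)^{-1/d}.$$
This utility is homogeneous of degree one and has complementarity at most $d$.

Fix any bids, and let $a_i$ attain the maximum for user $i$. The machine $(a_1,\dots,a_m)$ lies in every chosen slab, and some user $i$ holds at most $1/m$ of it. Her utility is at most $m^{(m-1)/d}/m\le e/m$.

Her slabs partition the machines, and the other users spend $m-1$ in total. So they spend less than $1$ on one of her slabs. She can outbid them on every machine of that slab and obtain utility at least $1/2$. Hence:

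**Theorem 3.** *For $m\ge2$ and $d\ge m\log m$, there is a game with $m$ users, equal budgets, $m^m$ machines and complementarity at most $d$ that has no $\alpha$-equilibrium for any $\alpha<m/(2e)$.*

The largest $m$ with $m\log m\le d$ is $\Theta(d/\log d)$. The largest $m$ with $m^m\le n$ is $\Theta(\log n/\log\log n)$, and adding worthless machines does not affect the argument. This gives the lower bounds in Theorem 1.

We next consider performance at an approximate equilibrium. Suppose that
$$U_i(\tau r)\ge\tau U_i(r)\qquad\text{for all }\tau\in[0,1].\tag{2}$$
Condition (1) implies (2) for every $d$. The following lemma is in essence the deviation argument of [3].

**Lemma 1.** *Under (2), if $y\le p$ coordinatewise and $o\in[0,1]^n$, then*
$$V_i(y)\ge \frac{X_i}{X_i+p\cdot o}\,U_i(o).$$

*Proof.* We may assume $o\ne0$ and, by taking a limit, $p>0$. The bid $X_ip_jo_j/(p\cdot o)$ on machine $j$ yields a share of at least
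$$\frac{X_io_j}{X_io_j+p\cdot o}\ge \frac{X_i}{X_i+p\cdot o}\,o_j.$$
Now apply (2). ∎

For an allocation $o$ and prices $Y$ we have $\sum_iY\cdot o_i\le X$. Jensen's inequality then gives
$$\sum_iX_i\log(1+Y\cdot o_i/X_i)\le X\log2.\tag{3}$$

Consider an $\alpha$-equilibrium. By Lemma 1 with $p=Y$, every bundle that user $i$ can afford at prices $Y$ is worth at most $2\alpha U_i(r_i)$ to her. With equal budgets, this includes every other user's bundle. Combining Lemma 1 with (3) shows that the Nash welfare is within a factor $2\alpha$ of optimal.

Now suppose the users are *symmetric*, meaning $X_i=1$ and $U_i(\mathbf 1)=1$. Lemma 1 with $p=Y-x_i$ and $o=\mathbf 1$ gives $\alpha U_i(r_i)\ge1/m$. For any allocation $o$, the Cauchy–Schwarz inequality and $U_i\le1$ give
$$\alpha\sum_iU_i(r_i)\ge\sum_i\frac{U_i(o_i)}{1+Y\cdot o_i}\ge\frac{\big(\sum_i\sqrt{U_i(o_i)}\big)^2}{2m}\ge\frac{\big(\sum_iU_i(o_i)\big)^2}{2m}.$$
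Multiplying by $\alpha\sum_iU_i(r_i)\ge1$ and taking square roots bounds the efficiency. In summary:

**Theorem 4.** *Under (2), at every $\alpha$-equilibrium each user has at least $1/(2\alpha)$ of the value of any bundle in $[0,1]^n$ she can afford at the current prices. The Nash welfare is at least $1/(2\alpha)$ of optimal. For symmetric users, efficiency is at least $1/(\alpha\sqrt{2m})$, utility uniformity is at least $1/(\alpha m)$, and envy-freeness is at least $1/(2\alpha)$.*

## 4. Algorithms

A best response may secure a valuable machine with a very small bid, which another user can then cheaply overturn. In our protocol a user first finds a good *trial bid*. She then converts it into a *balanced bid*, which spends money where her value lies. This sacrifices a constant factor of utility and limits the harm others can do to her.

We measure progress by a function $\Phi$, defined also when some users are absent and equal to $0$ when all are absent. The *contribution* of user $i$ is
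$$\varphi_i=\Phi(x)-\Phi(x_{-i}),$$
where $x_{-i}$ is the profile with user $i$ removed. When she changes her bid, $\Phi$ changes exactly as $\varphi_i$ does. We construct $\Phi$ and constants $c_0\le c_1$ with two properties.

- **(P1)** $\Phi\le\sum_iX_i\log U_i(r_i)$, summed over the users present, and $\varphi_i\le X_i(\log U_i(r_i)-c_0)$.
- **(P2)** If a trial bid would give user $i$ utility $U'>0$, then its balanced bid has $\varphi_i\ge X_i(\log U'-c_1)$.

### 4.1 Balanced Bids

Suppose all utilities have complementarity $0$. For a bid $b$ of user $i$ and a bundle $r$, let $G_i(b,r)$ be the largest $g\ge0$ such that
$$U_i(t\circ r)\ge g\prod_jt_j^{\,b_j/X_i}\qquad\text{for all }t\in[0,1]^n.$$
This is the part of her utility that her bid protects. Define
$$\Phi(x)=\sum_iX_i\log G_i(x_i,r_i).$$
If a trial bid would obtain the bundle $r'$, its balanced bid is $b=X_i\beta$, where $\beta$ is a supporting vector at $r'$. For an XOS utility, she simply bids on each machine in proportion to the value it contributes at $r'$.

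**Lemma 2.** *For utilities of complementarity $0$, (P1) and (P2) hold with $c_0=0$ and $c_1=1+1/e$, whenever $\Phi(x_{-i})$ is finite.*

*Proof.* Taking $t=\mathbf 1$ shows that $G_i(b,r)\le U_i(r)$. If $\tilde r\ge s\circ r$ with $s\in[0,1]^n$, then $U_i(t\circ\tilde r)\ge U_i(t\circ s\circ r)$ for all $t$. Therefore
$$G_i(b,\tilde r)\ge G_i(b,r)\prod_js_j^{\,b_j/X_i}.\tag{4}$$
In particular, $G_i$ is nondecreasing in the bundle.

Let user $i$ enter with bid $b$ against totals $y$. On a machine with $y_j>0$, all other shares are multiplied by $y_j/(y_j+b_j)$. The other users' terms of $\Phi$ do not increase. By (4), they decrease in total by at most
$$\sum_{j:\,y_j>0}\ \sum_{l\ne i}x_{lj}\log\frac{y_j+b_j}{y_j}=\sum_{j:\,y_j>0}y_j\log\Big(1+\frac{b_j}{y_j}\Big)\le X_i.$$
Hence
$$X_i\log G_i(b,r_i)-X_i\le\varphi_i\le X_i\log G_i(b,r_i),\tag{5}$$
and (P1) follows.

Now let $x'$ be the trial bid, $r'$ its bundle, and $b$ its balanced bid. By (1), $G_i(b,r')=U'$. A share is a nondecreasing concave function of one's own bid. So the bundle $r_i$ obtained by $b$ satisfies $r_i\ge s\circ r'$, where $s_j=\min(1,b_j/x'_j)$, and $s_j=1$ if $x'_j=0$. By (4),
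$$X_i\log G_i(b,r_i)\ge X_i\log U'-\sum_{j:\,0<b_j<x'_j}b_j\log\frac{x'_j}{b_j}\ge X_i\log U'-\frac{X_i}{e},$$
because $b_j\log(x'_j/b_j)\le x'_j/e$. Together with (5), this proves (P2). ∎

Max-linear utilities allow a sharper choice. Fix $\theta\in[0,1/2]$. Given a trial bid, the user selects a vector $w_i$ that attains her utility at the trial bundle. Her balanced bid is
$$b_j=e^{-\theta}\,(w_{ij}/\lambda-y_j)_+,\tag{6}$$
where $\lambda>0$ is chosen so that $\sum_jb_j=X_i$. Under finite parallelism this bid uses at most $k_i$ machines. Recording each user's most recently selected vector as part of the state, define
$$\Phi_\theta=\sum_{i,j:\,x_{ij}>0}x_{ij}\Big(\log\frac{X_iw_{ij}}{Y_j}-\theta r_{ij}\Big).$$
Let $\bar r_i=\sum_j(x_{ij}/X_i)\,r_{ij}$ be the average share of user $i$, weighted by her spending.

**Lemma 3.** *For max-linear utilities, $\Phi_\theta$ satisfies (P1) and (P2) with $c_0=\theta$ and $c_1=\theta+e^{-\theta}$. Moreover,*
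$$\varphi_i\le X_i\big(\log U_i(r_i)-\theta-(1-2\theta)(1-\bar r_i)\big).\tag{7}$$

The proof is in Appendix A.

### 4.2 Convergence

Put $\alpha_0=e^{c_1-c_0}$. This equals $e^{1+1/e}$ for Lemma 2, and $\exp(e^{-1/2})$ for Lemma 3 with $\theta=1/2$. Fix $\varepsilon>0$ and $1<\gamma\le2$. Assume that each user can find a trial bid worth at least $V_i(y)/\gamma$, and can balance it. The protocol is:

1. The users enter one at a time, in any order. Each submits the balanced version of a trial bid against the users already present.
2. While some user's trial bid is worth more than $\alpha_0e^\varepsilon$ times her current utility, any one such user switches to its balanced version.

A user needs only her own utility function and the total bid on each machine.

**Theorem 5.** *Suppose all utilities have complementarity $0$, or all are max-linear, and use the corresponding balanced bids. The protocol stops at an $\alpha_0\gamma e^\varepsilon$-equilibrium. The budgets of the users who move in step 2, counted with multiplicity, sum to at most $3X/\varepsilon$. With equal budgets there are therefore at most $3m/\varepsilon$ such moves. Every move increases the mover's utility.*

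*Proof.* Let $N^*$ be the supremum of $\sum_iX_i\log U_i(o_i)$ over allocations. It is finite, and $\Phi\le N^*$ by (P1) once all users are present.

Let $Y$ be the prices at the end of step 1. Each user entered against totals at most $Y$. The value of $\Phi$ at that point is the sum of the contributions at entry. So (P2), Lemma 1 and (3) give, for every allocation $o$,
$$\Phi\ge\sum_iX_i\log U_i(o_i)-X(c_1+\log2\gamma).$$
Since $c_1+\log2\gamma<3$, step 1 ends with $\Phi\ge N^*-3X$.

Suppose user $i$ moves in step 2, with current utility $U$ and trial utility $U'$. By (P1) and (P2), $\Phi$ rises by at least
$$X_i(\log U'-c_1)-X_i(\log U-c_0)>\varepsilon X_i.$$
This gives the bound on moves. Applying (P1) to her new bid shows that her new utility is at least $U'/\alpha_0>U$. When the protocol stops, $V_i/\gamma\le\alpha_0e^\varepsilon U_i(r_i)$ for all $i$. ∎

Trial bids exist for every $\gamma>1$. Taking $\gamma$ close to $1$ and $\varepsilon$ close to $0$ proves Theorem 1(a) and (b).

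**Competitive markets.** For max-linear utilities one may instead take $\theta=0$ and let user $i$ move when $U'>e^{\bar r_i+\varepsilon}U$. By (7) and (P2), each move again raises $\Phi_0$ by more than $\varepsilon X_i$, so the same bound on moves holds. At the end,
$$V_i\le\gamma e^{\bar r_i+\varepsilon}\,U_i(r_i).$$
Users with small shares are thus almost exactly at a best response. This is consistent with the simulations in [9], where heavy competition made the bids settle.

### 4.3 Finite Parallelism Model

Consider one user with budget $X_i$, weights $w_j$ and parallelism bound $k$.

**Exact best response.** Given positive integers $a_1,\dots,a_n$, set $y_j=a_j^2$ and $w_j=(a_j+1)^2$. For $z\ge0$,
$$\frac{w_jz}{z+y_j}-z\le(\sqrt{w_j}-\sqrt{y_j})^2=1,$$
with equality only at $z=a_j$. So she can obtain utility $X_i+k$ exactly when some $k$ of the $a_j$ sum to $X_i$. Deciding this is a standard NP-hard form of Subset Sum.

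The same instances refute the suggestion in [9] that a set of machines that no single swap improves must be optimal. By Cauchy–Schwarz, her utility on a set $A$ of $k$ machines is at most
$$\sum_{A}w_j-\frac{(\sum_A\sqrt{w_jy_j})^2}{X_i+\sum_Ay_j}=X_i+k-\frac{(\sum_Aa_j-X_i)^2}{X_i+\sum_Aa_j^2}.$$
Take $a=(1,4,4,8)$, $X_i=9$ and $k=2$. Equal bids on the two middle machines give $11-1/41$. A swap gives at most $11-16/26$ or $11-9/89$, both smaller. Yet the first and last machines give $11$.

**Near-best response.** For $0<\delta\le1$, let $N=\lceil k(1+1/\delta)\rceil$. Take any bid on at most $k$ machines, divide it by $1+\delta$, and round each entry up to a multiple of $X_i/N$. The result is within budget, and each share shrinks by a factor of at most $1+\delta$.

The best bid of this form is found by dynamic programming over the machines, the number of machines used and the number of units spent. This takes $O(nkN^2)$ operations. Any leftover money is placed on a chosen machine. The result is a trial bid with $\gamma=1+\delta$, and (6) is computed by sorting. Combining this with Theorem 5 gives:

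**Theorem 6.** *Under finite parallelism, computing an exact best response is NP-hard. Nevertheless, a $1.84$-equilibrium can be computed with a number of arithmetic operations polynomial in $m$, $n$ and $X/\min_iX_i$.*

## 5. Related Work

Earlier work falls into two groups, according to whether preferences are convex.

The mechanism is a form of the trading post of Shapley and Shubik [13]. Existence, efficiency and fairness for linear and concave utilities were studied in [9] and by Zhang [17]. Brânzei, Gkatzelis and Mehta [3] proved a factor of 2 for Nash welfare with concave utilities, and Theorem 4 adapts their argument. Recent work on best-response dynamics for the game [18] also stays within the concave setting.

Our potentials build on the convex programs for Fisher markets. The function $\Phi_0$ is Shmyrev's objective [14], which Birnbaum, Devanur and Xiao [2] connected to proportional response. Bidding in proportion to value is the proportional response step of Wu and Zhang [16]. Appendix B obtains prices from a Nash welfare program, as Eisenberg and Gale [8] did. Garg, Tao and Végh [10] compare such programs with competitive equilibria for concave utilities. The new ingredients here are the protected utility $G_i$, the correction term in $\Phi_\theta$, and the smooth lower models of Appendix B.

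For non-convex preferences, Starr [15] and Budish [4] obtain approximate competitive equilibria whose errors grow with the number of goods. Theorem 1(a)–(c) instead clears the market and gives each user a multiplicative guarantee that does not depend on its size. Christodoulou, Sgouritsa and Tang [6] bound the efficiency of proportional allocation for subadditive valuations, using randomized equilibrium notions. When all budgets are equal and all $k_i=1$, an exact equilibrium follows from Milchtaich [11].

Approximate potentials are a standard tool for weighted congestion games; see Chen and Roughgarden [5]. Drees et al. [7] apply them to proportional sharing with prescribed demands, where the factor depends on the ratio of demand to capacity. The order $d/\log d$ is familiar from polynomial congestion games [1], and $\log n/\log\log n$ from randomized rounding [12]. Our grid is in the spirit of integrality gap examples for congestion minimization. We know of no earlier constant-factor existence theorem for the general finite parallelism game or for XOS utilities in this mechanism.

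## 6. Conclusions

Exact equilibrium in the fixed budget game depends on concavity, but approximate equilibrium does not. Users may choose among arbitrarily many sets of machines or execution plans. The stability that can be guaranteed is then governed by how complementary the machines are within a plan. For finite parallelism and XOS utilities, a small constant factor is reached by a decentralized protocol.

Several questions remain open. The best constant for finite parallelism lies between 1.1 and 1.84. Our proof for $d>0$ establishes existence but gives no protocol, and our bound on the number of moves depends on the ratio of the budgets. Finally, Theorem 1(d) covers subadditive utilities, but the matching lower bound uses complements. We do not know whether subadditivity alone guarantees a constant.

## Appendix A. Proof of Lemma 3

Fix user $i$, with selected vector $w$ and bid $b$. Write $Y_j=y_j+b_j$, $r_j=b_j/Y_j$ and $Q_j=\sum_{l\ne i}x_{lj}^2$. Subtracting the two values of $\Phi_\theta$ gives
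$$\varphi_i=\sum_{j:\,b_j>0}\Big[b_j\log\frac{X_iw_j}{Y_j}-\theta b_jr_j-y_j\log\frac{Y_j}{y_j}+\theta Q_j\Big(\frac1{y_j}-\frac1{Y_j}\Big)\Big],\tag{8}$$
where the last two terms are $0$ if $y_j=0$.

**Upper bound.** By Jensen's inequality,
$$\sum_{j:\,b_j>0} b_j\log\frac{X_iw_j}{Y_j}\le X_i\log(w\cdot r)\le X_i\log U_i(r).$$
Summing over users gives the first part of (P1).

Next, $y_j\log(Y_j/y_j)\ge b_j(1-r_j)$. Since $Q_j\le y_j^2$, the last term of (8) is at most $\theta b_j(1-r_j)$. So the last three terms of (8) sum to at most
$$-b_j\big(\theta+(1-2\theta)(1-r_j)\big).$$
This proves (7), and hence (P1).

**Lower bound.** Let $b$ be given by (6). Put $s=e^{-\theta}\ge1/2$ and $v_j=w_j/\lambda$. Dropping the nonnegative last term of (8) gives
$$\varphi_i\ge X_i\log(X_i\lambda)-X_i+\sum_{j:\,v_j>y_j}\Big[b_j\Big(1+\log\frac{v_j}{Y_j}-\theta r_j\Big)-y_j\log\frac{Y_j}{y_j}\Big].$$
Consider one bracket and omit the index $j$. We use three facts.

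- Since $b=s(v-y)$, we have $v/Y=(1-r)+r/s\ge s^{-r}$ by AM–GM. Thus $\log(v/Y)\ge\theta r$.
- The inequality $\log z\le(z-1)/\sqrt z$ for $z\ge1$ gives $y\log(Y/y)\le b\sqrt{y/Y}$.
- We have $Y=sv+(1-s)y\ge(v+y)/2\ge(\sqrt v+\sqrt y)^2/4$.

The bracket is therefore at least
$$b\Big(1-\frac{2\sqrt y}{\sqrt v+\sqrt y}\Big)=s(\sqrt v-\sqrt y)^2.$$

For any bid $z\ge0$ on machine $j$, $v_j$ times the resulting share, minus $z$, is at most $(\sqrt{v_j}-\sqrt{y_j})_+^2$. Applying this to the trial bid gives
$$\sum_j(\sqrt{v_j}-\sqrt{y_j})_+^2\ge U'/\lambda-X_i.$$
Using $z-1\ge\log z$ with $z=sU'/(\lambda X_i)$, we conclude that
$$\frac{\varphi_i}{X_i}\ge\log(X_i\lambda)-1+\frac{sU'}{\lambda X_i}-s\ge\log U'-\theta-s.$$
This is (P2). ∎

## Appendix B. Proof of Theorem 1(c) and (d)

In case (c), use the given $d$. In case (d), put $d=\log(n+1)$. In both cases $d\ge1$ and the utilities have no increasing returns. Let
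$$L=1+\lceil d/\log(1+d)\rceil.$$
We construct a $144e^3L$-equilibrium, which proves both statements.

A *lower model* of $U_i$ is a function
$$F(r)=g\Big(1+\sum_{j:\,a_j>0}a_jr_j^{-d}\Big)^{-1/d},\qquad g>0,\ a\ge0,$$
that satisfies $F\le U_i$ on $[0,1]^n$. We set $F(r)=0$ if $r_j=0<a_j$ for some $j$, so $F$ is continuous.

**Lemma 4.** *If $U_i(\rho)>0$, some lower model satisfies $F(\rho)\ge U_i(\rho)/6$.*

*Proof.* For a bundle $r$, put $t_j=\min(1,r_j/\rho_j)$, with $t_j=1$ if $\rho_j=0$. Then $r\ge t\circ\rho$.

In case (c), take a supporting vector $\beta$ at $\rho$, and let $g=U_i(\rho)$ and $a_j=\beta_j\rho_j^d$. If $F(r)>0$, then
$$\sum_{j:\,\beta_j>0}\beta_jt_j^{-d}\le1+\sum_{j:\,a_j>0}a_jr_j^{-d},$$
so (1) gives $F(r)\le U_i(r)$. Also $F(\rho)\ge2^{-1/d}g\ge g/2$.

In case (d), let $g=U_i(\rho)/2$ and $a_j=\rho_j^d$. Put $\tau=\min_jt_j$, so that $F(r)\le g\tau$. If $\tau>0$, then
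$$U_i(r)\ge U_i(\rho/\lceil1/\tau\rceil)\ge U_i(\rho)/\lceil1/\tau\rceil\ge g\tau.$$
Thus $F\le U_i$. Finally, $F(\rho)\ge g(n+1)^{-1/d}=U_i(\rho)/(2e)$. ∎

**Lemma 5.** *There are an allocation $r$ and prices $p>0$ with $X\le\sum_jp_j\le2X$ such that, for every $i$, we have $p\cdot r_i\le X_i$ and*
$$U_i(o)\le6e^3L\,U_i(r_i)\qquad\text{for all }o\in[0,1]^n\text{ with }p\cdot o\le X_i.$$

*Proof.* Put $\pi=X/n$. For lower models $F_1,\dots,F_m$ and an allocation $r$, define
$$\Psi=\sum_iX_i\log F_i(r_i)-\pi\sum_{i,j}r_{ij}.$$
Lower models exist by Lemma 4, and $\Psi$ is bounded above. For fixed models it has a finite maximum over allocations, which is attained. Choose models whose maximum is within $\min_iX_i$ of the overall supremum, and let $r$ attain that maximum.

*Prices.* We have $r_{ij}>0$ exactly when $a_{ij}>0$. Let $T_i=\sum_{j:\,a_{ij}>0}a_{ij}r_{ij}^{-d}$, and put
$$v_{ij}=\frac{X_i\,a_{ij}r_{ij}^{-d}}{1+T_i},$$
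with $v_{ij}=0$ if $a_{ij}=0$. When $a_{ij}>0$, the derivative of $X_i\log F_i$ in $r_{ij}$ is $v_{ij}/r_{ij}$.

The constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They give prices $p_j\ge\pi$ with $v_{ij}=p_jr_{ij}$ for all $i$, and with $p_j=\pi$ unless machine $j$ is fully allocated. Consequently
$$p\cdot r_i=\sum_jv_{ij}\le X_i,\qquad\sum_iv_{ij}\le p_j\le\pi+\sum_iv_{ij}.$$
In particular, $X\le\sum_jp_j\le2X$.

*Deviations.* Let $p\cdot o\le X_i$ and $U_i(o)>0$. Give user $i$ the bundle $o/L$ in place of $r_i$, together with the model that Lemma 4 provides at $o/L$. Its value there is at least $U_i(o)/(6L)$. Multiply every other user's share of machine $j$ by $1-o_j/L$. The result is an allocation.

By convexity in $o_j$ and the choice of $L$,
$$(1-o_j/L)^{-d}-1\le o_j\big((1-1/L)^{-d}-1\big)\le o_j\big(e^{d/(L-1)}-1\big)\le d\,o_j.$$
If $T_l$ increases by $\Delta_l$, then the term $X_l\log F_l$ of user $l\ne i$ falls by
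$$\frac{X_l}{d}\log\Big(1+\frac{\Delta_l}{1+T_l}\Big)\le\frac{X_l\Delta_l}{d(1+T_l)}\le\sum_jv_{lj}o_j.$$
These losses total at most $p\cdot o\le X_i$. The penalty $\pi\sum r_{ij}$ grows by at most $\pi\sum_jo_j\le X_i$.

By the choice of the models, $\Psi$ cannot rise by more than $X_i$. Hence
$$X_i\log\frac{U_i(o)}{6L}-X_i\log F_i(r_i)-2X_i\le X_i.$$
Since $F_i\le U_i$, the lemma follows. ∎

It remains to turn $(r,p)$ into bids. Let $P=\sum_jp_j$ and set
$$x_{ij}=p_j\Big(\frac{r_{ij}}2+h_i\Big),\qquad h_i=\frac{X_i-p\cdot r_i/2}{P}\in\Big[\frac{X_i}{4X},\ \frac{X_i}{X}\Big].$$
Each user spends exactly her budget, and $Y_j\le3p_j/2$. So the bundle $\hat r_i$ that she receives satisfies
$$\hat r_{ij}\ge r_{ij}/3\qquad\text{and}\qquad\hat r_{ij}\ge X_i/(6X).$$

If $X_i>X/2$, she holds at least $1/12$ of every machine. Then $V_i\le U_i(\mathbf 1)\le12\,U_i(\hat r_i)$.

Otherwise the other users bid at least $p_j(X-X_i)/(4X)\ge p_j/8$ on each machine $j$. Any bid $x'$ then yields a bundle $r'$ with $r'_j\le8x'_j/p_j$, so $p\cdot(r'/8)\le X_i$. By Lemma 5 and the absence of increasing returns,
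$$U_i(r')\le8\,U_i(r'/8)\le48e^3L\,U_i(r_i)\le144e^3L\,U_i(\hat r_i).$$
The bids therefore form a $144e^3L$-equilibrium. ∎
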